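# A consensus + innovations-based distributed parameter estimator with near-optimal $\mathcal L_2$-gain for all regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tuning methods for consensus + innovations (C+I) estimators certify an upper bound on the $\mathcal L_2$-gain, but not its distance from the best achievable gain. We generate the local gain matrices online by a cascade of Riccati equations coupled only between neighbors. On every fixed connected graph and for every family of bounded time-varying regressors, the resulting $\mathcal L_2$-gain with respect to local parameter variations, measurement noise and link disturbances is within a factor $O(\sqrt{1+\log\chi})$ of that of any estimator. Here $\chi$ is the condition number of the Laplacian. The competitor may be centralized, nonlinear and noncausal. The factor is independent of the regressors and of the number of parameters, and it is $O(\sqrt{\log n})$ on every unweighted graph with $n$ agents. The design needs no knowledge of the excitation and comes with a separable strong Lyapunov function. For graphs that are connected only on average, we obtain a factor depending on the graph alone and show that it must grow polynomially with $n$ in the worst case.

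## I. Introduction

### A. Motivation and literature review

C+I algorithms allow a sensor network to estimate parameters without a fusion center [2]. Each agent corrects its estimate using its own measurement and its disagreement with its neighbors. In continuous time, the estimates converge under cooperative persistency of excitation (cPE), even if no agent can identify the parameters alone [3], [4].

Lorenz-Meyer, Rueda-Escobedo, Moreno and Schiffer [1] asked how such an estimator should be tuned in the presence of disturbances. Building on [5], they constructed a strong Lyapunov function (LF) and derived linear matrix inequalities that bound the $\mathcal L_2$-gain. Their method selects constant gains from prior bounds on the excitation. For gradient flows, the worst $\mathcal L_2$-gain over a class of exciting regressors was estimated in [6]. These results leave a basic question open. For the regressors that actually occur, how small can the $\mathcal L_2$-gain of any estimator be, and can a C+I estimator come close to it?

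Riccati equations are a standard source of gains for distributed filters. They are used for $H_\infty$ designs in [7], for minimizing a quadratic cost or a bound on it in [8], [9], and with consensus on information matrices in [10]. The filters in [11], [12] recover the centralized Kalman covariance of a common state as the coupling gain tends to infinity, assuming exact communication. For time-invariant systems, diagonal storage functions are lossless under positivity [13], and multi-hop feedback is near-optimal with constants that depend on stabilizability margins [14]. In the centralized case, least-squares filters have constant-factor $H_\infty$ guarantees for output errors [15].

To our knowledge, no distributed estimator has been shown to approximate the optimal $\mathcal L_2$-gain uniformly over time-varying regressors. The obstacle is that the centralized Riccati solution is a dense matrix, whereas the gain of a C+I estimator is block diagonal.

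### B. Contributions

We keep the C+I update of [1] and let its local gains vary in time.

- We introduce a cascade of nearest-neighbor Riccati equations that generates these gains. It yields an explicit dissipation inequality on every time-varying graph (Theorem 1).
- On fixed graphs, we prove that the $\mathcal L_2$-gain is optimal up to $O(\sqrt{1+\log\chi})$ for each individual family of regressors (Theorem 2). This is the main result. It also gives a strong LF and tolerates small errors in the exchanged matrices.
- On graphs that are connected on average, we prove a ratio that does not depend on the regressors (Theorem 3).
- We show that constant gains can lose an arbitrarily large factor, and that on time-varying graphs every distributed estimator can lose a factor of order $\sqrt n$.

Exchanging information matrices is an idea from the distributed Kalman filtering literature, such as [10]. The dyadic splitting of scales is borrowed from multilevel methods [16]. The new elements are the cascade, the conversion of its states into a gain, and the comparison with the optimum.

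Section II introduces the estimator, Section III states the results, and Section IV gives two examples. Section V concludes, and Section VI contains the proofs.

### Notation

We write $|\cdot|$ for the Euclidean norm. The symbol $\|\cdot\|$ denotes the induced norm of a matrix or the $\mathcal L_2$-norm of a signal on the interval under consideration. Inequalities between symmetric matrices are in the semidefinite order. Dropping the agent index means stacking vectors, or placing matrices on a block diagonal. The relation $f\lesssim g$ means $f\le cg$ for a universal constant $c$.

## II. C+I-based distributed parameter estimation

Consider $n$ agents on an undirected graph with weights $a_{ij}(t)=a_{ji}(t)\ge0$ and Laplacian $L(t)$. We also write $L$ for $L\otimes I_N$. For $z=\operatorname{col}(z_1,\dots,z_n)$, let $\nabla z$ stack the vectors $\sqrt{a_{ij}}(z_i-z_j)$, $i<j$, so that $L=\nabla^\top\nabla$.

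### A. Disturbed system

Agent $i$ observes a drifting parameter $\theta_i\in\mathbb R^N$ through

$$\dot\theta_i=w_i,\qquad y_i=C_i(t)\theta_i+v_i. \tag{1}$$

It runs the C+I algorithm

$$\dot{\hat\theta}_i=-\alpha\Gamma_i(t)\sum_j a_{ij}(\hat\theta_i-\hat\theta_j-\nu_{ij})-\Gamma_i(t)C_i^\top(C_i\hat\theta_i-y_i). \tag{2}$$

As in [1], there is one communication disturbance $\nu_{ij}=-\nu_{ji}$ per edge. The total link disturbance is

$$d_{ij}=\sqrt{a_{ij}}\,(\nu_{ij}-\theta_i+\theta_j),\qquad i<j.$$

It also accounts for mismatch between neighboring parameters, as in multitask estimation [17]. The common-parameter model of [1] is the case $\theta_1=\dots=\theta_n$.

With $x=\operatorname{col}(\theta_i)$ and $\tilde x=\hat x-x$, the error dynamics are

$$\dot{\tilde x}=-\Gamma\left[C^\top(C\tilde x-v)+\alpha\nabla^\top(\nabla\tilde x-d)\right]-w. \tag{3}$$

Put $\delta=\operatorname{col}(w,v,d)$. Other relative weights on these three components are obtained by rescaling the measurements and the edge weights.

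**Assumption 1.** The regressors and weights are measurable, with $\|C_i^\top C_i\|\le r_2$ and $\|L\|\le r_3$ for all $t\ge0$.

No excitation condition is imposed.

### B. A limit for all estimators

By an *estimator* we mean any map from the complete records of $y$, $\nu$, $C$ and $L$ to a signal $\hat x$. It need not be distributed, linear or causal. Its $\mathcal L_2$-gain is the infimum of all $g$ for which there is a constant $b$ such that $\|\tilde x\|\le g\|\delta\|+b$ whenever $x(0)=0$ and $\delta\in\mathcal L_2$.

Define

$$\mathcal E(z)=\|\dot z\|^2+\|Cz\|^2+\|\nabla z\|^2,\qquad \gamma^*=\sup_{z\ne0}\frac{\|z\|}{\sqrt{\mathcal E(z)}}. \tag{4}$$

The supremum is over compactly supported $z\in H^1(0,\infty)$ with $z(0)=0$.

**Lemma 1.** *Under Assumption 1, every estimator has $\mathcal L_2$-gain at least $\gamma^*$, and $\gamma^*\ge r_2^{-1/2}$. If $\int_{t-T}^t(C^\top C+L)\,ds\ge\iota I$ for some $\iota>0$ and all $t\ge T$, then*

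$$(\gamma^*)^2\le\frac{T(1+r_4T^2)}{\iota},\qquad r_4=r_2+r_3. \tag{5}$$

By [1, Lemma 1], such an $\iota$ exists under cPE and connectivity on average.

### C. Generation of the gains

Choose an integer $K\ge1$ and numbers $\kappa_0>0$ and $\rho\ge\sqrt{r_2}$. Set

$$\kappa_k=2^{-k}\kappa_0,\qquad \ell_k=\kappa_k\ \ (k<K),\qquad \ell_K=0.$$

Let $\beta_0=0$ and $0<\beta_k\le1/\kappa_k$ for $k\ge1$. Agent $i$ integrates $K+1$ symmetric $N\times N$ matrices:

$$\dot Z_{k,i}=F_{k,i}-\ell_kZ_{k,i}-4Z_{k,i}^2-\beta_k\sum_j a_{ij}(Z_{k,i}-Z_{k,j}). \tag{6}$$

The initial values are $Z_{0,i}(0)=\rho I$ and $Z_{k,i}(0)=\kappa_kI$ for $k\ge1$. The inputs are

$$F_{0,i}=C_i^\top C_i,\qquad F_{k+1,i}=\kappa_kU_{k,i},$$

where $U_{0,i}=(Z_{0,i}^{-1}+\kappa_0^{-1}I)^{-1}$ and $U_{k,i}=Z_{k,i}$ for $k\ge1$. The gains in (2) are

$$\Gamma_i=S_i^{-1},\qquad S_i=\sum_{k=0}^KR_{k,i},\qquad \alpha=2K+2, \tag{7}$$

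with

$$R_{0,i}=Z_{0,i},\qquad R_{k,i}=Z_{k,i}\Big(I-\frac{Z_{k,i}}{2\kappa_k}\Big)^{-1}\quad(k\ge1).$$

Each agent uses only its own regressor. It sends its estimate and $K$ matrices to its neighbors. Informally, stage $k$ holds information for a time $1/\kappa_k$, spreads it over the graph, and passes it to a slower stage with a longer reach.

**Lemma 2.** *Under Assumption 1, the solution of (6) exists for all $t\ge0$. It satisfies $0<Z_0\le\rho I$ and $0<Z_k\le\kappa_kI$ for $k\ge1$. In particular, $0<S\le(\rho+2\kappa_0)I$.*

## III. Main results

### A. A separable Lyapunov function

Define

$$V(\xi,t)=\sum_i\xi_i^\top S_i(t)\xi_i,\qquad W(\xi,t)=\sum_{k=0}^K|R_k(t)\xi|^2+|\nabla\xi|^2.$$

**Theorem 1.** *Under Assumption 1, on every time-varying graph,*

$$\dot S\le C^\top C+2KL-\sum_{k=0}^KR_k^2. \tag{8}$$

*Consequently, along the solutions of (3),*

$$\dot V\le-\tfrac12W(\tilde x,t)+2(K+1)|\delta|^2. \tag{9}$$

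Unlike the LF in [1], the function $V$ is a sum of local terms that the agents can evaluate online.

### B. Near-optimal $\mathcal L_2$-gain on fixed graphs

**Assumption 2.** The graph is fixed and connected, and

$$\kappa_0^2\ge\lambda_{\max}(L),\qquad \kappa_K^2\le\lambda_2(L),\qquad \beta_k=1/\kappa_k\ \ (k\ge1).$$

Here $\lambda_2(L)$ is the smallest nonzero eigenvalue. For $n=1$, the first two conditions are void.

With $\chi=\lambda_{\max}(L)/\lambda_2(L)$, one can take $K=\max\{1,\lceil\log_4\chi\rceil\}$. An unweighted connected graph with $n\ge2$ has $\lambda_{\max}(L)\le n$ and $\lambda_2(L)\ge4/n^2$ [18]. Thus $\kappa_0=\sqrt n$ and $K+1=\lceil\frac32\log_2n\rceil$ work for all such graphs.

The central step is that the cascade retains the excitation measured by $\gamma^*$ at every instant.

**Lemma 3.** *Under Assumptions 1 and 2, if $\gamma^*<\infty$, then*

$$|\xi|^2\lesssim(\gamma^*)^2\,W(\xi,t)\qquad\text{for all }\xi\text{ and all }t\ge0. \tag{10}$$

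**Theorem 2.** *There is a universal constant $c$ with the following property. Under Assumptions 1 and 2, if $\gamma^*<\infty$, the estimator (2), (6), (7) satisfies, for all $t\ge0$,*

$$\int_0^t|\tilde x|^2ds\le c^2(\gamma^*)^2\left[(\rho+2\kappa_0)|\tilde x(0)|^2+(K+1)\int_0^t|\delta|^2ds\right]. \tag{11}$$

*Hence its $\mathcal L_2$-gain $\gamma_{\rm C+I}$ obeys*

$$\gamma^*\le\gamma_{\rm C+I}\le c\sqrt{K+1}\,\gamma^*.$$

*In particular, it exceeds the gain of any other estimator by at most the factor $c\sqrt{K+1}$.*

The ratio is bounded on every family of graphs with bounded $\chi$, such as expanders. Under the assumptions of [1] on a fixed graph, (5) gives a gain of order $\iota^{-1/2}$, although $\iota$ and $T$ do not enter the design. By comparison, the worst-case gain of the gradient flow is inversely proportional to the excitation level [6].

**Corollary 1.** *In the setting of Theorem 2, $S(t)$ is uniformly positive definite. For $\delta=0$, the function $V$ is a strong LF for (3), and*

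$$V(\tilde x(t),t)\le V(\tilde x(s),s)\exp\left(-\frac{t-s}{c\sqrt{K+1}\,\gamma^*}\right),\qquad t\ge s,$$

*with a universal constant $c$.*

The matrices need not be received exactly.

**Corollary 2.** *There is a universal $c_1>0$ such that the following holds. In the setting of Theorem 2, suppose that for $k\ge1$ agent $i$ uses, in place of $Z_{k,j}$, a measurable symmetric signal $\tilde Z_{k,ij}$ with $0\le\tilde Z_{k,ij}\le\kappa_kI$ and*

$$\Big\|\beta_k\sum_ja_{ij}(\tilde Z_{k,ij}-Z_{k,j})\Big\|\le\eta:=\frac{c_1}{K(\gamma^*)^2}.$$

*Then (11) remains valid with another universal constant.*

**Remark 1 (common parameter).** The bound (11) covers the case of identical $\theta_i$, but the lower bound $\gamma^*$ uses drifts that differ between agents. Let $\gamma_{\rm c}$ be the supremum in (4) over signals with identical blocks. The proof of Lemma 1 shows that $\gamma_{\rm c}\ge r_2^{-1/2}$. It also shows that $\gamma_{\rm c}$ bounds the gain of every estimator from below, even for a common parameter and perfect links.

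Split $z=\bar z+z^\perp$ into its network average and its disagreement. Then

$$\|z^\perp\|\le\sqrt{\mathcal E(z)/\lambda_2},\qquad \sqrt{\mathcal E(\bar z)}\le\sqrt{\mathcal E(z)}+\sqrt{r_2}\,\|z^\perp\|.$$

Therefore $\gamma^*\le(1+2\sqrt{r_2/\lambda_2})\gamma_{\rm c}$. For $\lambda_2\ge r_2$, Theorem 2 is thus also a near-optimality result within the common-parameter model. For weaker links, near-optimality is claimed with respect to the disturbance class of (1).

### C. Time-varying graphs

Fix $\beta>0$, and let $\Psi(t,s)$ be the transition matrix of $\dot p=-\beta L(t)p$ on $\mathbb R^n$. Call $\tau\ge\beta$ a *mixing time* if

$$\left\|\Psi(s+\tau,s)-\tfrac1n\mathbf 1\mathbf 1^\top\right\|\le\frac1{2n}\qquad\text{for all }s\ge0. \tag{12}$$

**Theorem 3.** *Let Assumption 1 hold and let $\tau$ be a mixing time. Choose $K=1$, $\kappa_1=1/\tau$ and $\beta_1=\beta$. Then, for all regressors,*

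$$\gamma_{\rm C+I}\lesssim(1+\tau\sqrt{r_3})\,\gamma^*.$$

*If the graph is connected on average, with $\int_{t-T}^tL\,ds\ge\underline\lambda I$ on $\mathbf 1^\perp$ for all $t\ge T$, one can take*

$$\beta=\frac1{r_3T},\qquad \tau=\max\left\{\beta,\ T\left\lceil\frac{4r_3T}{\underline\lambda}\ln(2n)\right\rceil\right\}.$$

## IV. Examples

The first example shows that no tuning of constant gains can have the property in Theorem 2. Let $n=1$, $N=2$, $M\ge1$ and $\phi(t)=(\cos t,\sin t)^\top$. Choose a multiple $t_1\ge M+5$ of $\pi$, and set

$$C(t)=\begin{bmatrix}M\phi^\top(t)\\0\end{bmatrix}\quad(t<t_1),\qquad C(t)=I\quad(t\ge t_1).$$

**Proposition 1.** *For this persistently exciting regressor, $\gamma^*\le5$. With any constant gain $\Gamma>0$, the estimator (2) has $\mathcal L_2$-gain at least $\sqrt M/2$.*

The second example shows that Theorem 2 cannot extend to all graphs that are connected on average. Let $N=1$, $n\ge6$, $C_1=1$ and $C_i=0$ for $i>1$. The only edges are $\{i,i+1\}$. Such an edge has weight one when $t\bmod n$ lies in $I_i=[n-1-i,n-i)$, and weight zero otherwise.

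Call an estimator *distributed* if $\hat\theta_i(t)$ depends only on measurements that can reach agent $i$ by time $t$ along active edges. Its messages may be arbitrary.

**Proposition 2.** *For this network, every distributed estimator has $\mathcal L_2$-gain at least $\sqrt n\,\gamma^*/24$.*

## V. Conclusions

On a fixed graph, the C+I update with gains generated by (6) and (7) is nearly as robust as any estimator, whatever the regressors. Each agent needs only logarithmically many local Riccati equations, and no excitation data are required.

We have not determined whether the factor $\sqrt{K+1}$ can be removed. The universal constant produced by the proof is large and has not been optimized. For a given network, (9) provides the computable bound

$$\gamma_{\rm C+I}^2\le\frac{4(K+1)}{\inf_t\lambda_{\min}\left(\sum_kR_k^2+L\right)}.$$

For time-varying graphs, a polynomial gap remains between Theorem 3 and Proposition 2.

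## VI. Proof of the main results

### A. Proof of Lemma 1

Take $z$ as in (4) and $M>0$. Consider the two scenarios $x=\pm Mz$, $v=\mp MCz$, $\nu=0$. Both give $y=0$, and hence the same estimate $\hat x$. Both have $\|\delta\|=M\sqrt{\mathcal E(z)}$. Thus

$$2M\|z\|\le\|\hat x-Mz\|+\|\hat x+Mz\|\le2gM\sqrt{\mathcal E(z)}+2b.$$

Letting $M\to\infty$ gives $g\ge\gamma^*$. Testing (4) with increasingly slow signals that have identical blocks gives $\gamma^*\ge r_2^{-1/2}$.

For (5), put $\Lambda=\operatorname{col}(C,\nabla)$ and work on an interval of length $T$. Let $z^\circ$ be the time average of $z$ on this interval. Wirtinger's inequality gives $\|z-z^\circ\|\le(T/\pi)\|\dot z\|$. Moreover,

$$\sqrt{\iota/T}\,\|z^\circ\|\le\|\Lambda z^\circ\|\le\|\Lambda z\|+\sqrt{r_4}\,\|z-z^\circ\|.$$

Since $\iota\le r_4T$, it follows that

$$\|z\|\le\sqrt{T/\iota}\,\big(\|\Lambda z\|+\sqrt{r_4}\,T\|\dot z\|\big).$$

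Apply the Cauchy–Schwarz inequality and sum over consecutive intervals. ∎

### B. Proof of Lemma 2

Consider a linear system

$$\dot X_i=Q_i-A_iX_i-X_iA_i^\top+\sum_jb_{ij}X_j,\qquad Q_i\ge0,\quad b_{ij}\ge0.$$

It preserves positive semidefiniteness and positive definiteness. This follows by Picard iteration of the variation-of-constants formula, in which every term is positive semidefinite.

Proceed by induction on $k$, on the maximal interval of existence. Equation (6) has the above form with

$$Q_i=F_{k,i},\qquad A_i=2Z_{k,i}+\tfrac12\Big(\ell_k+\beta_k\sum_ja_{ij}\Big)I.$$

Hence $Z_k>0$.

Let $\mu=\rho$ for $k=0$ and $\mu=\kappa_k$ otherwise. Then $F_k\le4\mu^2I$, because $F_0\le r_2I$ and $F_k\le\kappa_{k-1}^2I$ for $k\ge1$. The matrices $X_i=\mu I-Z_{k,i}$ also satisfy a system of the above form, with

$$Q_i=4\mu^2I-F_{k,i}+\ell_kZ_{k,i},\qquad A_i=2(\mu I+Z_{k,i})+\tfrac12\beta_k\sum_ja_{ij}I.$$

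Thus $Z_k\le\mu I$, and the solution is global. Finally, $Z_k\le R_k\le2Z_k$ gives the bound on $S$. ∎

### C. Proof of Theorem 1

Fix $k\ge1$ and write $\kappa=\kappa_k$. Put

$$\Xi_i=I-\frac{Z_{k,i}}{2\kappa},\qquad J_i=\Xi_i^{-1}=I+\frac{R_{k,i}}{2\kappa}.$$

Then $\frac12I\le\Xi_i\le I$ and $\dot R_{k,i}=J_i\dot Z_{k,i}J_i$.

*Local terms.* Omit the agent index and write $U=U_{k-1}$. We have $F_k=2\kappa U$, $U\le2\kappa I$ and $U^2\le R_{k-1}^2$. Hence

$$JF_kJ=F_k+R_kU+UR_k+\frac1{2\kappa}R_kUR_k\le F_k+2R_k^2+R_{k-1}^2.$$

Since $JZ_kJ\ge Z_k$ and $JZ_k^2J=R_k^2$, the local terms of $\dot R_k$ are at most

$$F_k-\ell_kZ_k-2R_k^2+R_{k-1}^2.$$

Also, $\dot R_0=C^\top C-\ell_0Z_0-4R_0^2$. Because $F_{k+1}\le\ell_kZ_k$ for $k<K$, the local terms of all stages sum to at most $C^\top C-\sum_kR_k^2$.

*Coupling terms.* The coupling term of $\dot R_{k,i}$ is

$$2\beta_k\kappa\sum_ja_{ij}J_i(\Xi_i-\Xi_j)J_i.$$

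Fix a vector $\xi$ and an edge $\{i,j\}$. Put $p=J_i\xi_i$, $q=J_j\xi_j$ and $\Delta=\Xi_i-\Xi_j$. The edge contributes $2\beta_k\kappa a_{ij}(p^\top\Delta p-q^\top\Delta q)$ to $\xi^\top\dot R_k\xi$. Now

$$2(\xi_i-\xi_j)=\Delta(p+q)+(\Xi_i+\Xi_j)(p-q),\qquad \Xi_i+\Xi_j\ge I.$$

Therefore

$$p^\top\Delta p-q^\top\Delta q=(p-q)^\top\Delta(p+q)\le2(p-q)^\top(\xi_i-\xi_j)-|p-q|^2\le|\xi_i-\xi_j|^2.$$

Since $\beta_k\kappa\le1$, each stage contributes at most $2L$. This proves (8).

*Dissipation.* From (3) and $\Gamma=S^{-1}$,

$$\dot V=\tilde x^\top\dot S\tilde x-2(C\tilde x)^\top(C\tilde x-v)-2\alpha(\nabla\tilde x)^\top(\nabla\tilde x-d)-2\sum_k(R_k\tilde x)^\top w.$$

Inserting (8) and using Young's inequality gives

$$\dot V\le-\tfrac12\sum_k|R_k\tilde x|^2-(\alpha-2K)|\nabla\tilde x|^2+|v|^2+\alpha|d|^2+2(K+1)|w|^2.$$

With $\alpha=2K+2$, this implies (9). ∎

### D. Proof of Lemma 3

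Fix $t\ge0$ and any $\gamma\ge\gamma^*$. By Lemma 1, $\rho\ge1/\gamma$. For $z\in H^1(0,t)$, put

$$G(z)=\big(\|\dot z\|^2+\|\nabla z\|^2\big)^{1/2},\qquad B_k(z)=\Big(\int_0^tz^\top F_kz\,ds\Big)^{1/2}.$$

We first transfer the inequality defining $\gamma^*$ from the regressors to the input $F_m$ of any stage. We then use the stage whose time scale matches $\gamma$.

**Step 1: three inequalities valid on every time-varying graph.** For each absolutely continuous $\zeta$,

$$\frac d{ds}\zeta^\top Z_k\zeta\ge\zeta^\top F_k\zeta-\ell_k\zeta^\top Z_k\zeta-4|Z_k\zeta|^2+2(Z_k\zeta)^\top(\dot\zeta-\beta_kL\zeta). \tag{13}$$

Indeed, symmetry of the weights and convexity of the quadratic forms give

$$\sum_{i,j}a_{ij}\zeta_i^\top(Z_{k,j}-Z_{k,i})\zeta_i=\sum_{i,j}a_{ij}\big(\zeta_j^\top Z_{k,i}\zeta_j-\zeta_i^\top Z_{k,i}\zeta_i\big)\ge-2(Z_k\zeta)^\top L\zeta.$$

Next, for $k<K$ and all vectors $z,\zeta$,

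$$z^\top F_{k+1}z\ge\kappa_k\big(2z^\top Z_k\zeta-\zeta^\top Z_k\zeta\big)-|Z_k\zeta|^2. \tag{14}$$

For $k\ge1$, this follows from convexity. For $k=0$, use $z^\top U_0z\ge2p^\top z-p^\top U_0^{-1}p$ with $p=Z_0\zeta$.

Finally, if $z(t)=0$, then

$$\|z\|\le4\gamma E,\qquad E:=\big(G(z)^2+B_0(z)^2+\rho|z(0)|^2\big)^{1/2}. \tag{15}$$

To see this, extend $z$ by zero beyond $t$. On the initial interval,

$$\|z\|_{[0,\gamma]}\le\sqrt\gamma\,|z(0)|+\gamma\|\dot z\|\le\sqrt2\,\gamma E.$$

Applying (4) to $\min\{1,s/\gamma\}z(s)$ bounds the norm of that function by $\gamma E+\|z\|_{[0,\gamma]}$. Thus $\|z\|\le(1+2\sqrt2)\gamma E$.

**Step 2: transfer through the cascade.** We claim that, for $1\le m\le K$ and $z(0)=z(t)=0$,

$$\|z\|\le(4\gamma+\kappa_m^{-1})\big(G(z)+8B_m(z)\big). \tag{16}$$

Set $x_m=z$. For $k=m-1,\dots,0$, solve backward in time

$$\dot x_k=\beta_kLx_k+\kappa_k(x_k-x_{k+1})+u_k,\qquad u_k=5Z_kx_k,\qquad x_k(t)=0. \tag{17}$$

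By (13) and (14),

$$\frac d{ds}x_k^\top Z_kx_k+x_{k+1}^\top F_{k+1}x_{k+1}\ge x_k^\top F_kx_k+\tfrac15|u_k|^2.$$

Sum over $k<m$ and integrate. With $u=\operatorname{col}(u_k)$, this gives

$$\rho|x_0(0)|^2+B_0(x_0)^2+\tfrac15\|u\|^2\le B_m(z)^2. \tag{18}$$

Extend $z$ and $u$ by zero to the real line, and continue each $x_k$ by the differential equation in (17). Then $x_k$ vanishes for $s\ge t$ and decays exponentially as $s\to-\infty$.

Take Fourier transforms in time and diagonalize $L$. At frequency $\omega$ and eigenvalue $\lambda$, put

$$g_k=\frac{\kappa_k}{\kappa_k+\beta_k\lambda-\mathrm i\omega},\qquad p_k=g_0\cdots g_k,\qquad \sigma^2=\omega^2+\lambda.$$

Denoting transforms by $\mathcal F$, we obtain

$$\mathcal Fx_0=p_{m-1}\mathcal Fz-\sum_{k<m}\frac{p_k}{\kappa_k}\mathcal Fu_k. \tag{19}$$

We have $(\kappa_k+\beta_k\lambda)^2\ge\max\{\kappa_k^2,\lambda\}$. For $k=0$, this uses $\lambda\le\kappa_0^2$. Also,

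$$\frac{\beta_k^2\lambda^2}{(\kappa_k+\beta_k\lambda)^2}\le\frac{\lambda}{\kappa_k^2}.$$

Consequently,

$$|g_k|\le\min\{1,\kappa_k/\sigma\},\qquad |1-g_k|\le\sigma/\kappa_k.$$

It follows that $\sigma|p_0|/\kappa_0\le1$. For $k\ge1$, keeping the last two factors of $p_k$ gives

$$\frac{\sigma|p_k|}{\kappa_k}\le\min\Big\{\frac\sigma{\kappa_k},\frac{2\kappa_k}\sigma\Big\}.$$

Summing geometric series, we find

$$\sum_{k<m}\frac{\sigma^2|p_k|^2}{\kappa_k^2}\le1+\frac43+\frac{16}3\le8,\qquad |1-p_{m-1}|\le\sigma\sum_{k<m}\frac1{\kappa_k}\le\frac\sigma{\kappa_m}.$$

Plancherel's theorem and the Cauchy–Schwarz inequality, applied to (19), now give

$$G(x_0)\le G(z)+\sqrt8\,\|u\|,\qquad \|z-x_0\|\le\kappa_m^{-1}\big(G(z)+\|u\|\big).$$

By (18), $\|u\|\le\sqrt5B_m(z)$. Hence (15) and (18) yield

$$\|x_0\|_{[0,t]}\le4\gamma\big(G(z)+(\sqrt{40}+1)B_m(z)\big).$$

The triangle inequality proves (16).

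**Step 3: choice of the stage.** Let $m$ be the smallest index with $\ell_m\le1/(2\gamma)$. It exists because $\ell_K=0$.

If $m\ge1$, then $\kappa_m>1/(4\gamma)$, and we use (16). If $m=0$, then $\gamma\|\nabla z\|\le\gamma\kappa_0\|z\|\le\frac12\|z\|$, so (4) gives $\|z\|\le2\gamma(\|\dot z\|+B_0(z))$. In both cases, every $z$ with $z(0)=z(t)=0$ satisfies

$$\|z\|\le8\gamma\big(\|\dot z\|+\epsilon_m\|\nabla z\|+8B_m(z)\big), \tag{20}$$

where $\epsilon_0=0$ and $\epsilon_m=1$ otherwise. In both cases we also have $Z_m(0)\ge I/(4\gamma)$ and $\beta_m\le4\gamma$.

**Step 4: a lower bound at that stage.** Fix $\xi$ and put $q=\xi^\top(Z_m(t)+\beta_mL)\xi$. We show that

$$|\xi|^2\lesssim\gamma q. \tag{21}$$

Let $t_0=\max\{0,t-32\gamma\}$. On $[t_0,t]$, solve

$$\dot\zeta=\beta_mL\zeta+u,\qquad u=4Z_m\zeta,\qquad \zeta(t)=\xi. \tag{22}$$

The norm of $\zeta$ is nondecreasing, so $|\zeta(s)|\le|\xi|$. Multiply (13) by $\mathrm e^{\ell_m(s-t_0)}\in[1,\mathrm e^{16}]$ and integrate:

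$$\zeta(t_0)^\top Z_m(t_0)\zeta(t_0)+\int_{t_0}^t\zeta^\top F_m\zeta\,ds+\tfrac14\|u\|^2\le\mathrm e^{16}\,\xi^\top Z_m(t)\xi. \tag{23}$$

Expanding $\|u\|^2=\|\dot\zeta-\beta_mL\zeta\|^2$ gives

$$\|\dot\zeta\|^2+\|\beta_mL\zeta\|^2\le\|u\|^2+\beta_m\xi^\top L\xi\lesssim q. \tag{24}$$

In particular, $|\zeta(s)-\xi|\lesssim\sqrt{\gamma q}$ on $[t_0,t]$. If $t_0=0$, then (23) also gives $|\zeta(0)|^2\lesssim\gamma q$, and (21) follows.

Otherwise, let $z=\varphi\zeta$ on $[t_0,t]$ and $z=0$ elsewhere, where

$$\varphi(s)=\frac1{\sqrt{16\gamma}}\sin\frac{\pi(s-t_0)}{32\gamma}.$$

Then $\|\varphi\|=1$ and $\|\dot\varphi\|=\pi/(32\gamma)$. By (23) and (24), for a universal $c$,

$$|\xi|-c\sqrt{\gamma q}\le\|z\|\le|\xi|,\qquad 8\gamma\|\dot z\|\le\frac\pi4|\xi|+c\sqrt{\gamma q},$$

and

$$\gamma B_m(z)+\gamma\|\beta_mLz\|\le c\sqrt{\gamma q}.$$

It remains to bound $\|\nabla z\|$ for $m\ge1$.

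- If $m=K$, then $\kappa_K^2\le\lambda_2(L)$ gives $\|\nabla z\|\le\|\beta_KLz\|$.
- If $m<K$, then $\kappa_m\le1/(2\gamma)$, and
$$\gamma^2\|\nabla z\|^2\le\gamma^2\kappa_m\|z\|\,\|\beta_mLz\|\lesssim|\xi|\sqrt{\gamma q}.$$

Substituting these bounds into (20), we obtain

$$\Big(1-\frac\pi4\Big)|\xi|\lesssim\sqrt{\gamma q}+\big(|\xi|\sqrt{\gamma q}\big)^{1/2}.$$

Young's inequality proves (21).

Finally, $q\le|\xi|\,|R_m\xi|+4\gamma|\nabla\xi|^2$. Thus (21) implies $|\xi|^2\lesssim\gamma|\xi|\sqrt W+\gamma^2W$, and hence $|\xi|^2\lesssim\gamma^2W$. Take $\gamma=\gamma^*$. ∎

### E. Proof of Theorem 2 and Corollary 1

Integrate (9), use (10), and bound the initial value of $V$ by Lemma 2. This proves (11). The lower bound is Lemma 1.

For the decay estimate, (10) gives

$$V(\xi,t)\le|\xi|\sum_k|R_k\xi|\lesssim\gamma^*\sqrt{K+1}\,W(\xi,t).$$

Combine this with (9).

It remains to prove uniform positivity. By Lemma 2, $Z_K^2\le\kappa_KZ_K$. Let $\Psi$ be the transition matrix of $\dot p=-\beta_KLp$, which has nonnegative entries. Variation of constants in (6) gives, on every time-varying graph,

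$$Z_{K,i}(t)\ge\mathrm e^{-4\kappa_K(t-s)}\sum_j\Psi_{ij}(t,s)Z_{K,j}(s). \tag{25}$$

Choose $\gamma\ge\gamma^*$ so large that Step 3 selects $m=K$. Applying (21) to vectors with identical blocks gives $\frac1n\sum_jZ_{K,j}(s)\gtrsim I/\gamma$ for all $s$. On a fixed connected graph, all entries of $\mathrm e^{-\beta_KL}$ are positive. Use (25) with $s=t-1$ when $t\ge1$, and with $s=0$ otherwise. This bounds $Z_K$, and hence $S$, uniformly from below. ∎

### F. Proof of Corollary 2

The proof of Lemma 2 still applies, with the received matrices included in $Q_i$. For $k\ge1$, equation (6) acquires an additive error of norm at most $\eta$. Since $\|J_i\|\le2$, the right side of (9) increases by at most $4K\eta|\tilde x|^2$. The right side of (13) decreases by at most $\eta|\zeta|^2$.

Taking the inner product of (17) with $x_k$ and integrating over $[0,t]$ gives $\|x_k\|\le\|x_{k+1}\|$. Thus (18), (16) and (20) hold with $B_m(z)^2$ replaced by $B_m(z)^2+K\eta\|z\|^2$.

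The right side of (23) increases by at most $32\mathrm e^{16}\gamma\eta|\xi|^2$. Step 4 therefore holds with $q$ replaced by $q+K\gamma\eta|\xi|^2$. With $\gamma=\gamma^*$, it yields

$$|\xi|^2\lesssim\gamma^*q+c_1|\xi|^2.$$

For a sufficiently small universal $c_1$, the last term is absorbed and (10) follows. After decreasing $c_1$ if necessary, we also have $4K\eta|\tilde x|^2\le\frac14W$. Integrating the dissipation inequality proves the claim. ∎

### G. Proof of Theorem 3

Assume $\gamma=\gamma^*<\infty$, and put $h=(1+\tau\sqrt{r_3})\gamma+\tau$. We first show that $Z_1(t)\gtrsim I/h$ for all $t$.

Let $z$ have identical blocks, with $z(0)=z(t)=0$. Construct $x_0$ by (17) with $m=1$. Since $\beta_0=0$, both (18) and (19) remain valid on a time-varying graph. Using $\kappa_0=2/\tau$, they give

$$\|\dot x_0\|+\tau^{-1}\|x_0-z\|\lesssim\|\dot z\|+B_1(z).$$

Moreover, $\|\nabla x_0\|\le\sqrt{r_3}\,\|x_0-z\|$ because $\nabla z=0$. Hence (15) and (18) give, with a universal $c_2$,

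$$\|z\|\le c_2h\big(\|\dot z\|+B_1(z)\big). \tag{26}$$

Now let $\xi$ have identical blocks, and put $q=\xi^\top Z_1(t)\xi$ and $t_0=\max\{0,t-2\pi c_2h\}$. Solve (22) with $m=1$ on $[t_0,t]$. Since $\ell_1=0$, inequality (23) holds with the factor $\mathrm e^{16}$ replaced by one.

Split $\zeta=\bar\zeta+\zeta^\perp$ into its network average and its disagreement. Then $\|\dot{\bar\zeta}\|\le\|u\|\le2\sqrt q$, and

$$\zeta^\perp(s)=-\int_s^t\big(\Psi(r,s)^\top\otimes I_N\big)u^\perp(r)\,dr.$$

By (12), the norm of $\Psi(r,s)$ on $\mathbf 1^\perp$ is at most $2^{-\lfloor(r-s)/\tau\rfloor}$. Young's convolution inequality gives $\|\zeta^\perp\|\le2\tau\|u\|$. Since $F_1\le4\tau^{-2}I$, we obtain

$$\int_{t_0}^t\bar\zeta^\top F_1\bar\zeta\,ds\lesssim q,\qquad |\bar\zeta(s)-\xi|\lesssim\sqrt{hq}.$$

If $t_0=0$, then $|\bar\zeta(0)|^2\le\tau q$, so $|\xi|^2\lesssim hq$. Otherwise, apply (26) to $z=\varphi\bar\zeta$, where $\varphi$ is the half sine wave on $[t_0,t]$ with $\|\varphi\|=1$. Since $c_2h\|\dot\varphi\|=\frac12$, we get $|\xi|\le\frac12|\xi|+c\sqrt{hq}$.

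In both cases, $\frac1n\sum_jZ_{1,j}(t)\gtrsim I/h$. By (12), the entries of $\Psi(s+\tau,s)$ are at least $1/(2n)$. Apply (25) with $s=\max\{0,t-\tau\}$, recalling that $Z_1(0)=I/\tau$. This proves $Z_1(t)\gtrsim I/h$. Therefore $|\xi|^2\lesssim h^2W$ for all $\xi$, and (9) gives $\gamma_{\rm C+I}\lesssim h$.

If $\gamma>\tau/4$ or $\gamma\sqrt{r_3}>\frac12$, then $h\le5(1+\tau\sqrt{r_3})\gamma$, as required. Otherwise, $\ell_0\le1/(2\gamma)$ and $\gamma\|\nabla z\|\le\frac12\|z\|$ for all $z$. The case $m=0$ of Steps 3 and 4 uses only these facts and $\beta_0=0$. It gives (10), and hence $\gamma_{\rm C+I}\lesssim\gamma$.

For the last assertion, let $p\perp\mathbf 1$ solve $\dot p=-\beta Lp$ on $[s,s+T]$. Then $\sup_r|p(r)-p(s)|\le\beta\sqrt{r_3T}\,\|\nabla p\|$. Connectivity on average gives

$$\sqrt{\underline\lambda}\,|p(s)|\le(1+\beta r_3T)\|\nabla p\|=2\|\nabla p\|.$$

Thus

$$|p(s+T)|^2=|p(s)|^2-2\beta\|\nabla p\|^2\le\Big(1-\frac{\underline\lambda}{2r_3T}\Big)|p(s)|^2.$$

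Iteration proves (12) for the stated $\tau$. ∎

### H. Proof of Proposition 1

We have $C^\top C\ge\phi\phi^\top$. Applying (5) to the regressor $\phi^\top$, with $T=\pi$, $\iota=\pi/2$ and $r_4=1$, gives $(\gamma^*)^2\le2(1+\pi^2)<25$.

Let $g$ be the gain for a constant $\Gamma$. By linearity and scaling, we may take zero bias and zero initial error. Consider increasingly slow errors supported after $t_1$, along an eigenvector for $\lambda_{\min}(\Gamma)$. They are produced by $v=0$ and $w=-\dot{\tilde x}-\Gamma\tilde x$. Hence $g\ge1/\lambda_{\min}(\Gamma)$.

Next, put $\psi=\dot\phi$, $a=(\psi^\top\Gamma^{-1}\psi)^{-1/2}$ and $e=a\psi$. Since $e^\top\Gamma^{-1}e$ is constant, $\dot e=\mu\Gamma\phi$ for a scalar function $\mu$. From $\phi^\top\dot e=-a$, we get $|\mu|\le ga$. Before $t_1$ we have $Ce=0$, so $e$ solves (3) with $w=0$ and $v=(\mu/M,0)^\top$.

Choose $t_0\in[1,1+\pi]$ at which the $\pi$-periodic function $a$ is minimal. On $[t_0-1,t_0]$, produce $\tilde x(s)=(s-t_0+1)a(t_0)\psi(s)$ using $v=0$ and $w=-\dot{\tilde x}$. This costs at most $2a(t_0)^2$ in energy. Then follow $e$ until $t_1$ and switch off the disturbance.

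With $E=\int_{t_0}^{t_1}a^2\,ds\ge Ma(t_0)^2$, the definition of the gain gives

$$E\le g^2\Big(\frac2M+\frac{g^2}{M^2}\Big)E.$$

Therefore $g^2\ge(\sqrt2-1)M>M/4$. ∎

### I. Proof of Proposition 2

Work first on one period $[0,n]$. Let $I_0=[n-1,n)$ and $m_i=\int_{I_{i-1}}z_i\,ds$. Since $I_{i-1}=I_i+1$,

$$|m_1|\le\|z_1\|,\qquad |m_{i+1}-m_i|\le\|z_{i+1}-z_i\|_{I_i}+\|\dot z_i\|.$$

Let $\mathcal E_0$ be the contribution of this period to $\mathcal E(z)$. The Cauchy–Schwarz inequality gives $|m_i|\le\sqrt{2n\mathcal E_0}$. Also, $|z_i(s)-m_i|\le\sqrt{n\mathcal E_0}$. Summing over agents and periods yields $(\gamma^*)^2\le6n^3$.

Within each period, the edges are activated in order of decreasing distance from agent 1. Its measurements therefore advance by at most one edge per period. Up to time $D=n(\lfloor n/2\rfloor-1)\ge n^2/4$, at least $n/2$ agents are not reached.

Consider the two scenarios $\theta_i(t)=\pm M\min\{t,D\}$ for all $i$, with $v=0$ and $\nu=0$. Both have $\|\delta\|^2=M^2nD$. On $[0,D]$, the unreached agents produce the same estimates in both. For at least one sign,

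$$\|\tilde x\|^2\ge\frac n2\cdot\frac{M^2D^3}3.$$

Letting $M\to\infty$, the gain is at least $D/\sqrt6\ge n^2/(4\sqrt6)\ge\sqrt n\,\gamma^*/24$. ∎
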